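\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{question}[thm]{Question}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{The Engset fixed point in networks with moderate blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocking in a finite-source loss network is approximated by a system of coupled Engset formulas, which can have several solutions. We prove that if each link is a group of servers, or more generally a matroid, then at most one solution has all blocking probabilities below $1-1/e$, whatever the topology, capacities and traffic. The constant is optimal, and we find the optimal constant for each route length. For groups of servers, this solution is computable in polynomial time when it exists. Under an explicit condition (25\% blocking suffices for routes of up to ten links), it is asymptotically exact when many copies of the network are wired together at random. For a single link, uniqueness at every offered traffic characterizes matroids. The main tool is an entropy inequality for the independent sets of a matroid.
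\end{abstract}

\noindent{\small\emph{Keywords}: Engset formula, loss networks, reduced load approximation, matroids, belief propagation}

\noindent{\small\emph{MSC2020}: 90B22, 90B15, 05B35}

\section{Introduction}

The Engset formula gives the probability that a request from one of finitely many sources finds all servers busy. When it is written in terms of the offered traffic, this probability appears on both sides. Azimzadeh and Carpenter \cite{AC} proved that the resulting equation has exactly one solution and showed how to compute it. Their sources are identical and share one group of servers. In applications such as \emph{optical networks} \cite{Vu}, the sources differ and a request needs several links at once. The usual remedy is a \emph{reduced load approximation} \cite{Whitt,Kelly91}, which uses one formula per link.

We consider sources $i=1,\dots,N$ and finitely many \emph{links} $j$. Source $i$ uses a \emph{route} $r_i$ consisting of $d_i\geq1$ links, and $E_j$ is the set of sources using link $j$. The subsets of $E_j$ that link $j$ can serve simultaneously form a family $\I_j$, which contains the singletons and is closed under taking subsets. For a \emph{group of $m_j$ servers}, $\I_j=\{I\subset E_j:|I|\leq m_j\}$. An idle source makes requests at a constant rate. A request is accepted if every link on the route can serve it. Otherwise it is \emph{blocked} and the source stays idle.

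The \emph{intensity} $M_i$ is the request rate of idle source $i$ multiplied by its mean service time. In equilibrium, a feasible set $I$ of busy sources has probability proportional to $M^I=\prod_{i\in I}M_i$. If source $i$ is busy with probability $p_i$, its \emph{offered traffic} is $\alpha_i=M_i(1-p_i)$, and its \emph{blocking probability} $P_i$ satisfies $p_i=\alpha_i(1-P_i)$. Hence
\begin{equation}\label{eq:M}
M_i=\frac{\alpha_i}{1-\alpha_i(1-P_i)}.
\end{equation}

For link $j$ in isolation, fed with intensities $w$, write
\[
Z_j(w)=\sum_{I\in\I_j}w^I,\qquad \pi_j^w(I)=\frac{w^I}{Z_j(w)},\qquad
f_{ij}(w)=\pi_j^w\bigl(I\cup\{i\}\notin\I_j\mid i\notin I\bigr).
\]
The approximation supposes that the links block independently:
\begin{equation}\label{eq:net}
\begin{gathered}
B_{ij}=f_{ij}(w_{\cdot j}),\qquad w_{ij}=M_i\prod_{k\in r_i\setminus\{j\}}(1-B_{ik}),\\
1-P_i=\prod_{j\in r_i}(1-B_{ij}).
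\end{gathered}\tag{Engset equations}
\end{equation}
The unknowns are the numbers $B_{ij}\in[0,1)$. In the \emph{intensity form}, the $M_i>0$ are the input. In the \emph{traffic form}, the $\alpha_i>0$ are the input, and each $M_i$ is given by \eqref{eq:M} and must be positive and finite. For one link, the equations are exact. For one group of servers with identical sources and equal $P_i$, the traffic form is the equation of \cite{AC}.

Kelly \cite{Kelly86} proved that the analogous system for Poisson traffic, the \emph{Erlang fixed point}, always has exactly one solution, which is given by a convex program. For finite sources, uniqueness fails. We determine the exact level of blocking up to which it survives (Section~\ref{sec:properties}). Below this level we recover a convex program (Section~\ref{sec:computation}). We then give a condition on a solution under which it is correct in large random networks (Section~\ref{sec:comparison}).

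\begin{rem*}
The intensity form is an instance of belief propagation \cite{YFW}. For groups of servers and routes of two links, Salez \cite{Salez} proved uniqueness, as well as correctness on locally tree-like networks. If each link is one server shared by two sources, one obtains the hard-core model, whose transition on a regular tree is classical \cite{Kelly85}; see \cite{DMS} for tree-like graphs. We are not aware of an earlier sharp uniqueness criterion for finite sources that covers longer routes and arbitrary capacities.
\end{rem*}

\section{Properties of the Engset equations}\label{sec:properties}

A link is a \emph{matroid} if, whenever $I,J\in\I_j$ and $|I|<|J|$, some $i\in J\setminus I$ has $I\cup\{i\}\in\I_j$. Groups of servers are matroids. So are trees of concentrators, and groups in which each source reaches only some servers and calls can be rearranged. Except in Theorem~\ref{thm:matroid}, we work under the following:

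\begin{asm*}
Every link is a matroid.
\end{asm*}

The assumption is used only through the next lemma, which we deduce from a theorem of Br\"and\'en and Huh \cite{BH}.

\begin{lem}\label{lem:concave}
On the positive orthant, $\log Z_j(w)$ is concave in $w$, and
\[
\log Z_j(w)-\sum_{i\in E_j}\log(1+w_i)
\]
is concave in the variables $t_i=\log(1+1/w_i)$.
\end{lem}

Call a solution \emph{moderate} if $P_i\leq\theta_{d_i}$ for every $i$, where
\[
\theta_d=1-\left(1-\frac1d\right)^d>1-\frac1e.
\]
Our main result is the first part of the following:

\begin{thm}\label{thm:traffic}
Consider the traffic form for a network of matroid links.
\begin{enumerate}
\item[(i)] There is at most one moderate solution.
\item[(ii)] If $\alpha_i<1$ for all $i$, there is a solution (not necessarily moderate). If $\alpha_i\leq1/(d_i+1)$ for all $i$, there is exactly one.
\end{enumerate}
\end{thm}

Part (i) places no condition on the traffic, the capacities or the way routes overlap. It allows further solutions, but each of them must block some source more than 63\% of the time. When the intensities are known, the threshold is higher:

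\begin{thm}\label{thm:intensity}
Suppose the links are matroids and each route has at most $d$ links, where $d\geq3$. The intensity form has a solution, and at most one solution satisfies
\[
P_i\leq\theta_d'=1-\left(1-\frac1{d-1}\right)^d\quad\text{for all }i.
\]
\end{thm}

The number $\theta_d'$ is the blocking probability at the critical point of the hard-core model on the $d$-regular tree. Thus, measured by blocking, that model is the worst case among all such networks. None of the constants can be improved:

\begin{thm}\label{thm:sharp}
Let $\epsilon>0$. Each of the following occurs in some network of single-server links.
\begin{enumerate}
\item[(i)] For $d\geq2$: all routes have $d$ links, and the traffic form has two solutions with $\max_iP_i<\theta_d+\epsilon$.
\item[(ii)] For $d\geq3$: all routes have $d$ links, and the intensity form has two solutions with $\max_iP_i<\theta_d'+\epsilon$.
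\item[(iii)] For $d\geq1$ and $1/(d+1)<a<1$: every source has either $(d_i,\alpha_i)=(d,a)$ or $\alpha_i\leq1/(d_i+1)$, and the traffic form has two solutions.
\end{enumerate}
\end{thm}

Since $\theta_1=1$, every solution for a single link is moderate. In that case the matroid assumption is also necessary:

\begin{thm}\label{thm:matroid}
For a single link, the traffic form has at most one solution for every $\alpha\in(0,\infty)^N$ if and only if the link is a matroid.
\end{thm}

For example, take a link with two units of capacity, two sources that need one unit, and one source that needs both. This is not a matroid, so its offered traffics do not always determine its exact blocking probabilities. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Computation}\label{sec:computation}

\subsection{A convex program}

Let $H$ denote entropy, with $H(s)=-s\log s-(1-s)\log(1-s)$ for a number $s$. Let $\Pi$ be the set of $p\in[0,1]^N$ such that, for each $j$, some law on $\I_j$ has marginals $(p_i)_{i\in E_j}$. Let $S_j(p)$ be the largest entropy of such a law, and put
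\[
F(p)=\sum_i\bigl[(d_i-1)H(p_i)-(1-p_i)\log(1-p_i)-p_i(1+\log\alpha_i)\bigr]-\sum_jS_j(p).
\]
The function $F$ need not be convex. We change variables by setting
\[
p_i(u)=\alpha_iu_i^{d_i},\qquad \Phi(u)=F(p(u)),\qquad
U=\{u:1-1/d_i\leq u_i\leq1,\ p(u)\in\Pi\}.
\]

\begin{thm}\label{thm:convex}
Suppose the traffic form has a moderate solution, and let $u_i^\star=(1-P_i)^{1/d_i}$. Then $U$ is convex, $\Phi$ is convex on $U$, $u^\star\in U$, and
\[
\Phi(u)-\Phi(u^\star)\geq\frac16\sum_i\alpha_i|u_i-u_i^\star|^3\quad\text{for }u\in U.
\]
\end{thm}

\begin{cor}\label{cor:poly}
Suppose the links are groups of servers, $\alpha$ is rational, and a moderate solution exists. Its blocking probabilities can be computed to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.
\end{cor}

\subsection{Sequential iteration}

Repeated substitution can diverge even for one group of servers \cite{AC}. Updating one source at a time behaves better:

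\begin{prop}\label{prop:iteration}
Consider a single matroid link $j$ with all $\alpha_i<1$. Starting from any $P\in[0,1]^N$, cycle through the sources and replace $P_i$ by $f_{ij}(M)$, with $M$ given by \eqref{eq:M} at the current $P$. The iterates converge to the unique solution.
\end{prop}

\section{Comparison with the exact model}\label{sec:comparison}

Reduced load approximations are traditionally justified by letting the capacities grow \cite{Kelly86} or the traffic on each route vanish \cite{Whitt,HK}. We keep both fixed and enlarge the network instead.

A \emph{random $L$-lift} has $L$ copies $(i,a)$ of each source and $L$ copies $(j,b)$ of each link. For each $i$ and $j\in r_i$, choose an independent uniform permutation $\sigma_{ij}$ of $\{1,\dots,L\}$. Source $(i,a)$ has intensity $M_i$ and takes the place of $i$ on link $(j,\sigma_{ij}(a))$. Let
\[
\varphi(B)=\frac{B\log(1/B)}{1-B},\qquad\varphi(0)=0.
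\]

\begin{thm}\label{thm:exact}
Suppose the links are matroids and each route has at most $d$ links, where $d\geq3$. Consider a solution of either form, with $M$ and $\alpha$ related by \eqref{eq:M}, such that
\begin{equation}\label{eq:small}
\sum_{j\in r_i}\varphi(B_{ij})<\frac d{d-1}\quad\text{for all }i.
\end{equation}
As $L\to\infty$, the exact blocking probability and offered traffic of source $(i,1)$ in the random $L$-lift converge in probability to $P_i$ and $\alpha_i$.
\end{thm}

The expansion $\varphi(1-e^{-y})=1-\sum_{k\geq1}e^{-ky}/(k(k+1))$ shows that this function of $y$ is increasing and concave. Hence \eqref{eq:small} holds whenever $\varphi(1-(1-P_i)^{1/d})<1/(d-1)$. Table~\ref{tab:levels} lists the resulting levels.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Route length & \multicolumn{2}{c}{Uniqueness (optimal)} & Exactness (sufficient)\\
\cmidrule{2-3}
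$d$ & $\theta_d$ & $\theta_d'$ & $\max_iP_i$ at most\\
\midrule
3 & 0.703 & 0.875 & 0.63\\
4 & 0.683 & 0.802 & 0.47\\
5 & 0.672 & 0.762 & 0.39\\
10 & 0.651 & 0.692 & 0.26\\
\bottomrule
\end{tabular}
\caption{Blocking levels in Theorems~\ref{thm:traffic}, \ref{thm:intensity} and \ref{thm:exact}, rounded down.}\label{tab:levels}
\end{table}

Unlike uniqueness, exactness has no threshold that works for all route lengths:

\begin{prop}\label{prop:fail}
For each $\epsilon\in(0,1)$, some network of groups of servers has a solution with $\max_iP_i\leq\epsilon$ for which the conclusion of Theorem~\ref{thm:exact} is false.
\end{prop}

\section{An entropy inequality}

Write $\KL$ for relative entropy, and let
\[
D(a\|b)=a\log(a/b)-a+b,\qquad\kl(s\|p)=D(s\|p)+D(1-s\|1-p).
\]
Let $\pi=\pi_j^w$ have marginals $p_i$, where $w>0$, and let $\nu$ be any law on $\I_j$, with marginals $s_i$. If nothing is ever blocked, $\pi$ is a product law and $\KL(\nu\|\pi)\geq\sum_i\kl(s_i\|p_i)$. For every matroid, one has the weaker bound
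\begin{equation}\label{eq:known}
\KL(\nu\|\pi)\geq\sum_iD(s_i\|p_i).
\end{equation}
This is a form of the \emph{entropic independence} of Anari et al.\ \cite{AJKPV}. We use their way of passing from log-concavity to entropy (see also \cite{AOV}). The second half of Lemma~\ref{lem:concave} then gives a bound whose loss, relative to a product law, is controlled by the blocking probabilities alone.

\begin{thm}[An entropy inequality]\label{thm:entropy}
For a matroid link $j$, let $B_i=f_{ij}(w)$, and let $\ell_i=p_iB_i/(1-B_i)$ be the lost traffic of source $i$. Then
\begin{equation}\label{eq:entropy}
\KL(\nu\|\pi)\geq\sum_i\bigl[D(s_i+\ell_i\|p_i+\ell_i)+D(1-s_i\|1-p_i)\bigr].
\end{equation}
Moreover,
\begin{equation}\label{eq:chord}
D(s+\ell_i\|p_i+\ell_i)\geq(1-\varphi(B_i))\,D(s\|p_i)\quad\text{for }s\geq0,
\end{equation}
so that $\KL(\nu\|\pi)\geq\sum_i(1-\varphi(B_i))\kl(s_i\|p_i)$.
\end{thm}

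\section{Future work}

The example behind Theorem~\ref{thm:sharp}(iii) uses routes of very different lengths. The example behind Theorem~\ref{thm:sharp}(i) suggests the following:

\begin{question}
Suppose the links are matroids, all routes have at most $d\geq2$ links, and $\alpha_i\leq d^d/((d+1)(d-1)^d)$ for all $i$. Does the traffic form have at most one solution?
\end{question}

We also do not know the optimal level in Theorem~\ref{thm:exact}, or whether random lifts can be replaced by arbitrary lifts of large girth.

\appendix

\section{Proofs of results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
For any matroid with rank function $\rk$ and any $0<q\leq1$, the polynomial $\sum_Aq^{-\rk A}x^A$, summed over all subsets of the ground set, is log-concave on the positive orthant \cite[Theorem 1 and the sentence following it]{BH}. Putting $x=qw$ and letting $q\to0$ gives the first claim. Multiplying instead by $q$ to the power of the full rank and letting $q\to0$ shows that $\sum_{A\text{ spanning}}x^A$ is log-concave.

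Apply this to the dual of $\I_j$, with each element $i$ replaced by $n$ parallel copies of weight $t_i/n$. A set of copies spans exactly when the elements with no copy in it form a member of $\I_j$. Hence
\[
\sum_{I\in\I_j}\ \prod_{i\in E_j\setminus I}\bigl((1+t_i/n)^n-1\bigr)
\]
is log-concave in $t$. Since $e^{t_i}-1=1/w_i$, its limit as $n\to\infty$ is $Z_j(w)/\prod_iw_i$. Multiplying by $e^{-\sum_it_i}$ gives $Z_j(w)/\prod_i(1+w_i)$.
\end{proof}

The definition of $f_{ij}$ gives, in the notation of Theorem~\ref{thm:entropy},
\begin{equation}\label{eq:odds}
\frac{p_i}{1-p_i}=w_i(1-B_i),\qquad\text{or equivalently}\qquad w_i=\frac{p_i+\ell_i}{1-p_i}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:entropy} and of \eqref{eq:known}]
By continuity, assume $0<s_i<1$. For any $w'>0$, the inequality $\KL(\nu\|\pi_j^{w'})\geq0$ reads
\begin{equation}\label{eq:gibbs}
\KL(\nu\|\pi)\geq\sum_is_i\log\frac{w_i'}{w_i}-\log\frac{Z_j(w')}{Z_j(w)}.
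\end{equation}
Concavity in $w$ gives $\log(Z_j(w')/Z_j(w))\leq\sum_ip_i(w_i'/w_i-1)$. The choice $w_i'=w_is_i/p_i$ yields \eqref{eq:known}.

The derivative in $t_i$ of the second function in Lemma~\ref{lem:concave} is $w_i-p_i(1+w_i)=\ell_i$. That function lies below its tangent plane, so
\[
\log\frac{Z_j(w')}{Z_j(w)}\leq\sum_i\left[(1+\ell_i)\log\frac{1+w_i'}{1+w_i}-\ell_i\log\frac{w_i'}{w_i}\right].
\]
Take $w_i'=(s_i+\ell_i)/(1-s_i)$. By \eqref{eq:odds}, $(1+w_i')/(1+w_i)=(1-p_i)/(1-s_i)$. Then \eqref{eq:gibbs} gives
\[
\KL(\nu\|\pi)\geq\sum_i\left[(s_i+\ell_i)\log\frac{s_i+\ell_i}{p_i+\ell_i}+(1-s_i)\log\frac{1-s_i}{1-p_i}\right],
\]
which is \eqref{eq:entropy}.

For \eqref{eq:chord}, drop the index and assume $B>0$. Put $c=1-\varphi(B)\in(0,1)$ and $k(s)=D(s+\ell\|p+\ell)-cD(s\|p)$. Then $k(0)=k(p)=k'(p)=0$. The second derivative $1/(s+\ell)-c/s$ is negative below some $s_0$ and positive above it. If $s_0\geq p$, strict concavity on $[0,p]$ would force $k(0)<0$. So $s_0<p$, and $k\geq0$ on $[s_0,\infty)$ by convexity. On $[0,s_0]$, $k$ is concave and nonnegative at both ends.
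\end{proof}

Call a family $\nu=(\nu_j)$ of laws on the sets $\I_j$ \emph{consistent} if the marginal $s_i$ of source $i$ is the same for all $j\in r_i$. Given a solution, let $\pi_j=\pi_j^{w_{\cdot j}}$. By \eqref{eq:odds}, the family $\pi=(\pi_j)$ is consistent, and its marginals satisfy
\begin{equation}\label{eq:p}
\frac{p_i}{1-p_i}=M_i(1-P_i),\qquad\alpha_i=\frac{p_i}{1-P_i},\qquad M_i=\frac{\alpha_i}{1-p_i}.
\end{equation}
Conversely, by \eqref{eq:odds}, any consistent family of laws $\pi_j^{w_{\cdot j}}$ with $w>0$ is a solution for the $\alpha$ and $M$ defined by \eqref{eq:p}.

For a consistent family, define the Bethe functional \cite{YFW}
\[
\B_M(\nu)=\sum_jH(\nu_j)-\sum_i(d_i-1)H(s_i)+\sum_is_i\log M_i.
\]
To a solution we attach $\Delta(\nu)=\B_M(\pi)-\B_M(\nu)$, the numbers $\ell_{ij}=p_iB_{ij}/(1-B_{ij})$, and the functions
\[
G_i^\kappa(s)=\frac\kappa{d_i}\sum_{j\in r_i}D(s+\ell_{ij}\|p_i+\ell_{ij})-(\kappa-1)D(s\|p_i),\qquad\kappa\geq1.
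\]

\begin{lem}\label{lem:bethe}
For every solution and every consistent $\nu$,
\begin{align}
\Delta(\nu)&=\sum_j\KL(\nu_j\|\pi_j)-\sum_i(d_i-1)\kl(s_i\|p_i),\label{eq:delta}\\
\Delta(\nu)&\geq\sum_i\bigl[G_i^{d_i}(s_i)+D(1-s_i\|1-p_i)\bigr],\label{eq:A}\\
\Delta(\nu)&\geq\sum_i\bigl[D(s_i\|p_i)-(d_i-1)D(1-s_i\|1-p_i)\bigr].\label{eq:B}
\end{align}
If all routes have $d\geq2$ links, then also
\begin{equation}\label{eq:C}
\Delta(\nu)\geq\sum_iG_i^{d-1}(s_i).
\end{equation}
\end{lem}

\begin{proof}
Up to terms independent of $\nu$, $\KL(\nu_j\|\pi_j)$ equals $-H(\nu_j)-\sum_{i\in E_j}s_i\log w_{ij}$, and $\kl(s_i\|p_i)$ equals $-H(s_i)-s_i\log(p_i/(1-p_i))$. By \eqref{eq:p},
\[
\sum_{j\in r_i}\log w_{ij}-(d_i-1)\log\frac{p_i}{1-p_i}=\log M_i.
\]
So the two sides of \eqref{eq:delta} differ by a constant, and both vanish at $\nu=\pi$. Inserting \eqref{eq:entropy} gives \eqref{eq:A}, and inserting \eqref{eq:known} gives \eqref{eq:B}. Averaging these with weights $(d-1)/d$ and $1/d$ gives \eqref{eq:C}.
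\end{proof}

\begin{lem}\label{lem:scalar}
Let $\kappa>1$, $\gamma=1-1/\kappa$, $A>0$ and $\ell_1,\dots,\ell_d\geq0$. If
\[
\Gamma'(s)=\log\frac sA+\frac\kappa d\sum_{j=1}^d\log\left(1+\frac{\ell_j}s\right)\quad\text{for }s>0,
\]
then
\[
\frac{\partial^2}{\partial u^2}\Gamma(Au^\kappa)\geq\kappa^2(\kappa-1)Au^{\kappa-2}\log\frac u\gamma\quad\text{for }u>0.
\]
\end{lem}

\begin{proof}
With $s=Au^\kappa$, the left-hand side is $\kappa^2Au^{\kappa-2}(s\Gamma''(s)+\gamma\Gamma'(s))$. With $x_j=s/(s+\ell_j)$,
\[
s\Gamma''(s)+\gamma\Gamma'(s)=\frac\kappa d\sum_j\left[x_j-\gamma-\gamma\log\frac{x_j}\gamma\right]+(\kappa-1)\log\frac u\gamma.
\]
Each bracket equals $D(\gamma\|x_j)\geq0$.
\end{proof}

Since $1+\ell_{ij}/p_i=1/(1-B_{ij})$, Lemma~\ref{lem:scalar} applies to $G_i^\kappa$ with $A=p_i/v^\kappa$, where $v=(1-P_i)^{1/d_i}$. The function $G_i^\kappa$ can take negative values, so we compare two solutions symmetrically. Quantities belonging to the second solution carry a hat.

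\begin{lem}\label{lem:pair}
Let $\kappa\geq1$. If two solutions satisfy $P_i,\hat P_i\leq1-(1-1/\kappa)^{d_i}$ and $p_i\neq\hat p_i$, then $G_i^\kappa(\hat p_i)+\hat G_i^\kappa(p_i)>0$.
\end{lem}

\begin{proof}
For $\kappa=1$ both terms are positive. Let $\kappa>1$, and by symmetry write $\hat p_i=\rho^\kappa p_i$ with $\rho>1$. The function $G_i^\kappa$ and its derivative vanish at $p_i$. Apply Taylor's formula in $u=v\tau$, Lemma~\ref{lem:scalar}, and the hypothesis $v\geq\gamma$. With $c=\kappa^2(\kappa-1)$, this gives
\[
G_i^\kappa(\hat p_i)\geq c\,p_i\int_1^\rho(\rho-\tau)\tau^{\kappa-2}\log\tau\,d\tau.
\]
The same argument for the second solution gives
\[
\hat G_i^\kappa(p_i)\geq c\,\hat p_i\int_{1/\rho}^1\left(\tau-\frac1\rho\right)\tau^{\kappa-2}\log\tau\,d\tau
=c\,p_i\int_1^\rho(\tau-1)\tau^{\kappa-2}\log\frac\tau\rho\,d\tau.
\]
The sum of these lower bounds is
\[
c\,p_i\int_1^\rho\tau^{\kappa-2}\bigl[(\rho-1)\log\tau-(\tau-1)\log\rho\bigr]\,d\tau,
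\]
which is positive because the logarithm is strictly concave.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:traffic} and \ref{thm:intensity}]
Each $f_{ij}$ is continuous and less than $1$ on $\{w\geq0\}$. In the intensity form, or if all $\alpha_i<1$, the \ref{eq:net} therefore define a continuous map from the cube $\{0\leq B_{ij}\leq1\}$ into $\{0\leq B_{ij}<1\}$. Brouwer's theorem gives a solution.

For two solutions, the definition of $\B_M$ gives
\begin{equation}\label{eq:two}
\Delta(\hat\pi)+\hat\Delta(\pi)=\sum_i(p_i-\hat p_i)\log(M_i/\hat M_i).
\end{equation}
It suffices to prove $p=\hat p$. Indeed, \eqref{eq:delta} and \eqref{eq:two} then force $\pi_j=\hat\pi_j$ for every $j$, and hence $B=\hat B$.

In the traffic form, $M_i/\hat M_i=(1-\hat p_i)/(1-p_i)$. The right-hand side of \eqref{eq:two} is then
\[
\sum_i\bigl[D(1-\hat p_i\|1-p_i)+D(1-p_i\|1-\hat p_i)\bigr].
\]
By \eqref{eq:A}, $\sum_i[G_i^{d_i}(\hat p_i)+\hat G_i^{d_i}(p_i)]\leq0$. If both solutions are moderate, Lemma~\ref{lem:pair} with $\kappa=d_i$ gives $p=\hat p$.

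Using \eqref{eq:B} instead gives $\sum_i(p_i-\hat p_i)(h_i(p_i)-h_i(\hat p_i))\leq0$, where $h_i(s)=\log s+d_i\log(1-s)$. This function is strictly increasing on $(0,1/(d_i+1)]$. Since $p_i,\hat p_i\leq\alpha_i$, Theorem~\ref{thm:traffic}(ii) follows.

In the intensity form, extend every route to length $d$ by adding private single-server links. These never block, so the solutions are unaffected. The right-hand side of \eqref{eq:two} is zero. Now \eqref{eq:C} and Lemma~\ref{lem:pair} with $\kappa=d-1$ give $p=\hat p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For single-server links, every $p>0$ with $\sum_{k\in E_j}p_k<1$ for all $j$ is the vector of marginals of a solution. It has
\[
1-B_{ij}=\frac{1-\sum_{k\in E_j}p_k}{1-p_i},
\]
and its $\alpha$ and $M$ are given by \eqref{eq:p}.

For (i) and (ii), arrange $d^2$ links in a square, with one source for each row and one for each column. Give the rows marginal $x$ and the columns marginal $y$. A row source has
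\[
\alpha_i=\frac{x(1-x)^d}{(1-x-y)^d},\qquad M_i=\frac{x(1-x)^{d-1}}{(1-x-y)^d},\qquad1-P_i=\left(\frac{1-x-y}{1-x}\right)^d,
\]
and symmetrically for a column source. The function $x(1-x)^d$ has a strict maximum at $1/(d+1)$. Choose $x\neq y$ near this point at which it takes equal values. All sources then have the same offered traffic, and exchanging $x$ and $y$ gives a second solution. As $x,y\to1/(d+1)$, every $P_i$ tends to $\theta_d$. For (ii), argue in the same way with $x(1-x)^{d-1}$ near $1/d$.

For (iii), take $K$ sources with disjoint routes of length $d$, and $n$ further sources that use all $Kd$ links. Give the former marginal $x\in(0,a)$ and the latter marginal $y/n$, where $y=(1-x)(1-(x/a)^{1/d})$. The former have offered traffic $a$, and the latter have
\[
\beta(x)=\frac yn\left(1-\frac yn\right)^{Kd}\left(\frac a{x(1-x)^d}\right)^K.
\]
Fix $1/(d+1)<x_1<x_2<a$. Both $y$ and $x(1-x)^d$ strictly decrease on $[x_1,x_2]$, so for some large $K$ we have $\beta(x_1)<\beta(x_2)$ for every $n$. Since $\beta(x)\to0$ as $x\to a$, some $x_3\in(x_2,a)$ has $\beta(x_3)=\beta(x_1)$. For large $n$ this common value is at most $1/(Kd+1)$.
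\end{proof}

The next proof uses two published results. First, a $C^1$ function on an open convex subset of $\mathbb R^N$ is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane at some point \cite[Theorem 1]{Ball}. Second, if a nonempty family $\I$ is closed under subsets but is not a matroid, then it contains $I,J$ with $I\setminus J=\{b\}$ and $J\setminus I=\{a,c\}$, $a\neq c$, such that $I\cup\{a\},I\cup\{c\}\notin\I$ \cite[Theorem 39.1]{Schrijver}.

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Sufficiency is Theorem~\ref{thm:traffic}(i). For necessity, let $\I$ be the family of the link, put $z_i=1/M_i$, and let $g(z)=\sum_{I\in\I}\prod_{i\notin I}z_i$. If $X_i$ indicates that source $i$ is busy, then
\begin{equation}\label{eq:g}
\partial_i\log g=M_i(1-p_i),\qquad z_iz_k\,\partial_i\partial_k\log g=\operatorname{Cov}(X_i,X_k)-\delta_{ik}(1-p_i).
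\end{equation}
The solutions for $\alpha$ thus correspond to the points $z>0$ with $\nabla\log g(z)=\alpha$. Uniqueness for every $\alpha$ means that $\nabla\log g$ is injective. As all $z_i\to\infty$, the matrix in \eqref{eq:g} tends to minus the identity, so $-\log g$ is convex near some point. By the first result quoted above, it is convex everywhere.

Suppose $\I$ is not a matroid, and take $I,J,a,b,c$ from the second result. Set $M_a=M_c=T$ and $M_b=T^2$, with $M_i=T^5$ on $I\cap J$ and $M_i=T^{-5}$ outside $I\cup J$. As $T\to\infty$, the equilibrium law tends to the uniform law on $\{I,J\}$. The quadratic form of the matrix in \eqref{eq:g} at the vector $e_a+e_c-e_b$ then tends to $9/4-3/2>0$. This contradicts the concavity of $\log g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The polytope $\Pi$ is closed under decreasing coordinates within $[0,1]^N$, and each $p_i(u)$ is convex. Hence $U$ is convex. Let $U^\circ$ consist of the $u\in U$ for which $p(u)$ is interior to $\Pi$. It contains $u^\star$, because each $\pi_j$ has full support. A positive vector lying below an interior point of $\Pi$ is interior. It follows that $(1-\lambda)u+\lambda u'\in U^\circ$ for $u\in U$, $u'\in U^\circ$ and $0<\lambda\leq1$. So $U^\circ$ is convex and dense in $U$.

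Fix $u^0\in U^\circ$ and let $p=p(u^0)$. For each $j$, the law attaining $S_j(p)$ has the form $\pi_j^w$ with $w>0$ \cite[Section 3]{WJ}. These laws form a solution for some offered traffic $\tilde\alpha$, with $M_i=\tilde\alpha_i/(1-p_i)$. For $s\in\Pi$, let $\nu_j$ attain $S_j(s)$. Comparing the definitions of $F$ and $\B_M$, and then using \eqref{eq:A}, we obtain
\[
F(s)-F(p)=\Delta(\nu)-\sum_iD(1-s_i\|1-p_i)+\sum_i(s_i-p_i)\log\frac{\tilde\alpha_i}{\alpha_i}\geq\sum_i\Gamma_i(s_i),
\]
where $\Gamma_i(s)=G_i^{d_i}(s)+(s-p_i)\log(\tilde\alpha_i/\alpha_i)$.

If $d_i\geq2$, Lemma~\ref{lem:scalar} applies to $\Gamma_i$ with $\kappa=d_i$ and $A=\alpha_i$. Therefore $u\mapsto\Gamma_i(\alpha_iu^{d_i})$ is convex for $u\geq\gamma_i=1-1/d_i$. If $d_i=1$, this is immediate. Thus $\Phi$ has a convex minorant on $U$ that touches it at $u^0$. As $u^0$ was arbitrary, $\Phi$ is convex on $U^\circ$. Each $S_j$ is concave and upper semicontinuous on a polytope, hence continuous, so $\Phi$ is convex on $U$.

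Finally take $u^0=u^\star$, so that $\tilde\alpha=\alpha$. The function $\Gamma_i(\alpha_iu^{d_i})$ and its derivative vanish at $u_i^\star$. If $d_i\geq2$, its second derivative on $[\gamma_i,1]$ is at least $\alpha_i(u-\gamma_i)$, since $u^{d_i-2}\geq1/4$ and $\log(u/\gamma_i)\geq u-\gamma_i$ there. If $d_i=1$, the second derivative is $\alpha_i/(u+P_i)\geq\alpha_i/2$. In both cases Taylor's formula bounds the function below by $\alpha_i|u-u_i^\star|^3/6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We use the following result \cite[Section 4.3]{GLS}. Suppose a convex body comes with an inner ball, an outer ball and a weak membership test. Given a point and $\delta>0$, such a test asserts either that the point is within $\delta$ of the body or that its $\delta$-ball is not contained in the body. Then a linear function can be minimized over the body to within $\delta$ in time polynomial in the input size and $\log(1/\delta)$. We apply this to the epigraph of $\Phi$, cut off at a height exceeding an upper bound for $\Phi$ by one.

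Here $\Pi=\{p\in[0,1]^N:\sum_{i\in E_j}p_i\leq m_j\text{ for all }j\}$. Since $p(\gamma)\leq p(u^\star)$, the vector $p(\gamma)$ satisfies all upper constraints strictly, with rational slacks of polynomial bit size. So $U$ contains a known cube with corner $\gamma$ whose side has polynomial bit size. Also $|\Phi|$ is polynomially bounded. This provides both balls.

For the membership test, check exactly whether all the points $u\pm\delta e_i$ lie in $U$. If not, the second assertion holds. If so, $\Pi$ contains the points $p(u)\pm\alpha_i\delta^{d_i}e_i$, and hence a ball about $p=p(u)$ whose radius $R$ has polynomial bit size. It remains to approximate
\[
S_j(p)=\min_\xi\Bigl[\log Z_j(e^\xi)-\sum_{i\in E_j}\xi_ip_i\Bigr].
\]
As in \cite{SV}, the objective is at least $R\|\xi\|$ and is at most $N$ at $\xi=0$, so we may restrict to $\|\xi\|\leq N/R$. The objective is convex. It can be evaluated to any precision in polynomial time by the recursion for elementary symmetric polynomials, carried out on logarithms. The quoted result therefore approximates $S_j(p)$, and hence $\Phi(u)$.

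By Theorem~\ref{thm:convex}, polynomially many bits of accuracy in the minimum locate each $u_i^\star$ to within $\epsilon/d_i$. This determines $P_i=1-(u_i^\star)^{d_i}$ to within $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iteration}]
Put $z_i=1/M_i=P_i+1/\alpha_i-1>0$ and $\Psi(z)=\log g(z)-\sum_i\alpha_iz_i$, with $g$ as in \eqref{eq:g}. By \eqref{eq:odds} and \eqref{eq:g}, $\partial_i\Psi=1/(z_i+1-f_{ij})-\alpha_i$. Since $f_{ij}$ does not depend on $z_i$, each update moves $z_i$ to the unique maximizer of $\Psi$ in that coordinate. A full cycle is therefore a continuous self-map of $[0,1]^N$ that strictly increases $\Psi$ except at a solution. Every limit point of its iterates is a solution, and the solution is unique by Theorem~\ref{thm:traffic}.
\end{proof}

The next proof combines Vontobel's first moment formula for lifts \cite{Vontobel} with the second moment and concentration argument of Frieze \cite{Frieze}; see \cite{BC} for a related approach to the Bethe formula. The new ingredient is the bound on the second moment exponent in Step 1.

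\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Extend all routes to length $d$ as before. This changes neither \eqref{eq:small} nor the equilibrium law of the lift.

\emph{Step 1: pairs of states.} Define the convex functions
\[
\psi_{ij}(s)=\frac{d-1}d\bigl[D(s+\ell_{ij}\|p_i+\ell_{ij})+D(1-s\|1-p_i)\bigr]+\frac1dD(s\|p_i).
\]
By \eqref{eq:known} and \eqref{eq:entropy}, any law on $\I_j$ with marginals $s$ has relative entropy at least $\sum_{i\in E_j}\psi_{ij}(s_i)$ with respect to $\pi_j$. By \eqref{eq:small} and \eqref{eq:chord}, there is $\eta>0$ such that
\begin{equation}\label{eq:gap}
\sum_{j\in r_i}\psi_{ij}(s)-(d-1)\kl(s\|p_i)=G_i^{d-1}(s)\geq2\eta D(s\|p_i)\geq\eta(s-p_i)^2
\end{equation}
for all $i$ and $s\in[0,1]$.

Now let each $\nu_j$ be the law of a pair $(X,X')$ of indicator vectors of members of $\I_j$. Suppose the law $\nu^i$ of $(X_i,X_i')$ is the same for all $j\in r_i$. With $\pi^i$ the Bernoulli law of mean $p_i$, put
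\[
\Delta_2(\nu)=\sum_j\KL(\nu_j\|\pi_j\otimes\pi_j)-(d-1)\sum_i\KL(\nu^i\|\pi^i\otimes\pi^i).
\]
Let $s_i=\E X_i$ and $Y_i=\E[X_i'\mid X_i]$. The chain rule and Jensen's inequality give
\begin{align*}
\KL(\nu_j\|\pi_j\otimes\pi_j)&\geq\sum_{i\in E_j}\bigl[\psi_{ij}(s_i)+\E\psi_{ij}(\E[X_i'\mid X])\bigr]\geq\sum_{i\in E_j}\bigl[\psi_{ij}(s_i)+\E\psi_{ij}(Y_i)\bigr],\\
\KL(\nu^i\|\pi^i\otimes\pi^i)&=\kl(s_i\|p_i)+\E\kl(Y_i\|p_i).
\end{align*}
Let $c_i(\nu)=\E[(X_i-p_i)(X_i'-p_i)]=\E[(X_i-p_i)(Y_i-p_i)]$. By \eqref{eq:gap},
\begin{equation}\label{eq:second}
\Delta_2(\nu)\geq\eta\sum_i\E(Y_i-p_i)^2\geq\eta\sum_ic_i(\nu)^2.
\end{equation}

\emph{Step 2: moments.} Give each feasible state of the lift the product of the intensities of its busy sources as its weight, and let $Z$ be the total weight. The \emph{type} of a state is the consistent family $\nu$ in which $\nu_j$ is the empirical law of the sets served by the $L$ copies of link $j$. Fix the states of all source copies and link copies, with empirical laws given by $\nu$. Each permutation $\sigma_{ij}$ is compatible with them with probability $1/\binom L{Ls_i}$. So the expected total weight of the states of type $\nu$ is
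\[
\prod_j\frac{L!}{\prod_{I\in\I_j}(L\nu_j(I))!}\ \prod_i\binom L{Ls_i}^{1-d}M_i^{Ls_i}
=\exp\bigl(L(b-\Delta(\nu))+O(\log L)\bigr),
\]
where $b=\B_M(\pi)$ and the error is uniform in $\nu$. The same count for pairs of states, together with the computation proving \eqref{eq:delta}, gives $\exp(L(2b-\Delta_2(\nu))+O(\log L))$. There are polynomially many types, so \eqref{eq:second} yields $\E Z^2\leq e^{2Lb+O(\log L)}$.

For large $L$ there is a type within $O(1/L)$ of $\pi$. To construct it, round the numbers $Lp_i$ and the numbers $L\pi_j(I)$ with $|I|\geq2$, adjust the singletons to obtain the rounded marginals, and give the remainder to the empty set. Hence $\E Z\geq e^{Lb-O(\log L)}$. By the Paley--Zygmund inequality, $\log Z\geq Lb-O(\log L)$ with probability at least $L^{-O(1)}$.

\emph{Step 3: concentration.} Deleting a copy of source $i$ changes $\log Z$ by at most $\log(1+M_i)$. Two lifts that differ by a transposition in one $\sigma_{ij}$ agree after two sources are deleted. Exposing the values of the permutations one at a time therefore gives a martingale for $\log Z$ with $O(L)$ bounded increments. By Azuma's inequality, $|\log Z-\E\log Z|>L^{2/3}$ has probability at most $2e^{-cL^{1/3}}$ for some $c>0$. For large $L$ this is smaller than the probability found in Step 2. Consequently, $\log Z\geq Lb-3L^{2/3}$ with probability tending to one.

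\emph{Step 4: marginals.} Fix $\delta>0$. By \eqref{eq:second} and Markov's inequality, the pairs of states whose type has $|c_i(\nu)|>\delta$ have total weight at most $e^{2Lb-\eta\delta^2L/2}$, with probability tending to one. By Step 3, this is a vanishing fraction of $Z^2$.

Let $p_{i,a}$ be the exact probability that source $(i,a)$ is busy. For two independent equilibrium states of a given lift, the mean of $c_i(\nu)$ is $L^{-1}\sum_a(p_{i,a}-p_i)^2$. This bounded quantity therefore tends to zero in probability. By symmetry among the copies, $p_{i,1}\to p_i$ in probability. The exact offered traffic is $M_i(1-p_{i,1})$, and the exact blocking probability is $1-p_{i,1}/(M_i(1-p_{i,1}))$. The claim follows from \eqref{eq:p}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $K$ sources all use the same $d$ links, each a group of $K-1$ servers. Put $B=2^{1-K}$ and give every source intensity $M=(1-B)^{1-d}$. Then $B_{ij}=B$ is a solution, with $w_{ij}=1$ and $p_i<1/2$. Let $d$ be the largest integer with $(1-B)^d\geq1-\epsilon$. Then $P_i\leq\epsilon$, and $M\to1/(1-\epsilon)>1$ as $K\to\infty$. We can therefore fix $K$ so large that
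\[
(K-1)\log(1+M)>K\log(2\sqrt M).
\]
In any lift, every state in which all copies of source $K$ are idle is feasible. Thus $\log Z\geq L(K-1)\log(1+M)$. On the other hand, let $\bar p$ be the average of the exact marginals. The equilibrium law has entropy at most $KL\log2$, so $\log Z\leq KL(\log2+\bar p\log M)$. It follows that $\bar p>1/2$ in every lift. The conclusion of Theorem~\ref{thm:exact} would instead give $\bar p\to p_i<1/2$ in probability.
\end{proof}

\end{document}
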